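\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A sharp regularization threshold for gradient descent in low-dose Poisson phase retrieval with Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In low-dose phase retrieval, the Poisson loss is commonly minimized by gradient descent after its logarithm has been shifted by a parameter $\varepsilon$. We determine how large this shift has to be. We consider $m$ complex Gaussian measurements of a fixed object in $\C^n$ with total dose $d$, where $n$ and $d/n$ tend to infinity and the mean count $\kappa=d/m$ stays bounded. The critical shift is $\varepsilon_*=n\log(d/n)/(J(\kappa)\,m)$, with an explicit function $J$ satisfying $1/J(0)\approx2.28$. Let $\varepsilon=\gamma\varepsilon_*$ with $\gamma$ fixed. If $\gamma>1$, then with high probability every local minimizer has relative squared error at most $(1+o(1))\,n/d$, which is the Cram\'er--Rao value. Gradient descent with an explicit constant step size then reaches this accuracy from almost every initialization. If $0\le\gamma<1$, then with high probability there are at least $(d/n)^{(1-\gamma-o(1))n}$ local minimizers that are nearly orthogonal to the object. The unregularized loss has such minimizers even for noiseless data, however fast $m/n$ grows.
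\end{abstract}

\section{Introduction}\label{sec:intro}

A diffraction experiment on a biological specimen has to make do with few photons or electrons, since the beam destroys what it is meant to image. The detector then reports small counts, many of them zero. With $x\in\C^n$ the object and $\ip{a}{x}=a^*x$, the counts are modelled as independent variables
\begin{equation}\label{eq:model}
y_i\sim\mathrm{Poisson}\bigl(|\ip{a_i}{x}|^2\bigr),\qquad i=1,\dots,m .
\end{equation}
The object can be determined at best up to a global phase, so we measure errors by $\dist(z,x)=\min_{\vartheta}\|e^{\mathrm i\vartheta}z-x\|$. A standard approach \cite{TG,LLF,DFR} is to minimize
\begin{equation}\label{eq:loss}
\mathcal L_\varepsilon(z)=\sum_{i=1}^m|\ip{a_i}{z}|^2-y_i\log\bigl(|\ip{a_i}{z}|^2+\varepsilon\bigr).
\end{equation}
For $\varepsilon=0$ this is the negative log-likelihood. A shift $\varepsilon>0$ removes its singularities and permits Wirtinger gradient descent \cite{CLS} with a constant step size,
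\begin{equation}\label{eq:flow}
z_{k+1}=z_k-\mu\sum_{i=1}^m\Bigl(1-\frac{y_i}{|\ip{a_i}{z_k}|^2+\varepsilon}\Bigr)\ip{a_i}{z_k}\,a_i .
\end{equation}
Diederichs, Filbir and R\"omer \cite{DFR} call this iteration the Poisson flow and give a step size with which it approaches a stationary point from any initialization. Their work leaves two questions open. The first is whether this stationary point is close to the object. The second is how to choose $\varepsilon$, on which the quality of their low-dose reconstructions visibly depends. We show that the answer to the first question changes abruptly at a particular value of $\varepsilon$.

The recovery guarantees known for \eqref{eq:model} concern other methods. Chen and Cand\`es \cite{CC} use a truncated gradient, a spectral initialization and high counts. Dirksen, Krahmer, R\"omer and Salanevich \cite{DKRS} analyze the spectral method at low dose. Huang, Li and Needell \cite{HLN} obtain the minimax rate, up to constants, for global minimizers of a Huber loss and of its convex relaxation. Spurious local minimizers have been excluded for the least squares loss \cite{SQW} and for perturbed amplitude losses \cite{CHLW}, with noiseless data and sufficiently many measurements. For an overparametrized Poisson loss, McRae \cite{McRae} derives a deterministic inequality at second-order stationary points and leaves its statistical consequences open. In the negative direction, Wang, D\'iaz and Jiang \cite{WDJ} show for nonsmooth robust phase retrieval that a benign expected loss need not have a benign sample version. For real vectors, $\mathcal L_0$ also has spurious minimizers, for the simple reason that it is infinite on hyperplanes which cut $\R^n$ into cells. In $\C^n$ the singular set has real codimension two and separates nothing.

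We work with independent complex Gaussian vectors $a_i$, as in the simulations of \cite{DFR}, and with a fixed object. Let $\kappa$ be the mean count per measurement and $d=m\kappa$ the total dose. We let $n\to\infty$ and $d/n\to\infty$, at arbitrary rates, and keep $\kappa$ bounded. It may tend to zero. The critical shift is
\begin{equation}\label{eq:crit}
\varepsilon_*=\frac1{J(\kappa)}\,\frac nm\,\log\frac dn ,
\end{equation}
where $J$ is defined in \eqref{eq:J}. For $\varepsilon=\gamma\varepsilon_*$ with $\gamma$ fixed, the following holds with probability tending to one.
\begin{itemize}
\item If $\gamma>1$, every second-order stationary point of $\mathcal L_\varepsilon$ satisfies $\dist(z,x)^2\le(1+o(1))\frac nd\|x\|^2$. The Poisson flow, with a step size as in \cite{DFR}, converges to such a point from almost every initialization (Theorem~\ref{thm:above} and Corollary~\ref{cor:flow}).
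\item If $0\le\gamma<1$, there are at least $(d/n)^{(1-\gamma-o(1))n}$ local minimizers that are nearly orthogonal to $x$. For $\gamma>0$, an open set of initializations is trapped near them (Theorem~\ref{thm:below} and Corollary~\ref{cor:trap}).
\end{itemize}
Thus the shift is needed for more than differentiability. Neither a higher dose nor more measurements rid the exact likelihood of its spurious minimizers, and they persist for noiseless data (Corollary~\ref{cor:noiseless}). A shift just above $\varepsilon_*$ removes all of them and costs no accuracy to first order. To our knowledge, neither half of this statement was known.

The reason for the threshold is that $\log|u|^2$ is harmonic in $\C\setminus\{0\}$. The negative curvature that drives an uninformed iterate towards $x$ therefore comes from the few measurements with $|\ip{a_i}{z}|^2$ of order $\varepsilon$. A point $z$ avoids enough of these with probability about $e^{-Jm\varepsilon}$, and there are about $(d/n)^n$ essentially different points to try. Equating the two exponents gives \eqref{eq:crit}. Curvature in the direction of the object is also the criterion used by Maillard, Bonnaire and Biroli \cite{MBB} in their Kac--Rice bounds on the expected number of minima in real phase retrieval. To prove that minimizers actually exist, we use a weighted second moment argument in the spirit of \cite{AP}.

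Section~\ref{sec:gd} collects the deterministic facts on the loss and the iteration. Section~\ref{sec:crit} introduces the random model and the function $J$. Shifts above and below the critical value are treated in Sections~\ref{sec:above} and~\ref{sec:below}, and Section~\ref{sec:concl} lists what remains open.

\section{Gradient descent for the Poisson loss}\label{sec:gd}

Let $A$ be the matrix with rows $a_i^*$, and put $\kappa=\|x\|^2$, $d=m\kappa$, $\hat x=x/\|x\|$ and $b=\varepsilon/\kappa$. Up to an additive constant, $\mathcal L_\varepsilon(\sqrt\kappa z)$ equals $d\,F(z)$, where
\[
F(z)=\frac1m\|Az\|^2-\frac1d\sum_iy_i\log\tau_i,\qquad u_i=\ip{a_i}{z},\quad \tau_i=|u_i|^2+b .
\]
We state the theorems for $\mathcal L_\varepsilon$ and prove them for $F$. Terms with $y_i=0$ are omitted from the sum, and for $b=0$ we allow the value $+\infty$. For $\tau=|u|^2+b>0$ define
\[
\psi(u)=\frac u\tau,\qquad q(u,h)=\frac{b|h|^2-\re(\bar u^2h^2)}{\tau^2},
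\]
and note that $|q(u,h)|\le|h|^2/\tau$. Then $F(z+v)=F(z)+2\re\ip{v}{\nabla F(z)}+H_z(v)+o(\|v\|^2)$ with
\[
\nabla F(z)=\frac1mA^*Az-\frac1d\sum_iy_i\psi(u_i)a_i,\qquad
H_z(v)=\frac1m\|Av\|^2-\frac1d\sum_iy_i\,q(u_i,\ip{a_i}{v}).
\]
We call $z$ \emph{second-order stationary} if $\nabla F(z)=0$ and $H_z\ge0$. Write $p_i=\ip{a_i}{\hat x}$ and $T_i=|p_i|^2$. Averaging $H_z(\hat x)$ and $H_z(\mathrm i\hat x)$ shows that every such point satisfies
\begin{equation}\label{eq:D}
D(z):=\frac1d\sum_iy_iT_i\frac b{\tau_i^2}\le\frac1m\|A\hat x\|^2 .
\end{equation}

Although the logarithm is singular for $b=0$, its Taylor remainder has a global one-sided bound. It involves the increasing convex function $\phi(s)=s^3/(1+s)$, which lies between $\frac12\min(s^2,s^3)$ and $\min(s^2,s^3)$ for $s\ge0$.

\begin{lemma}\label{lem:taylor}
There is an absolute constant $C$ such that, whenever $\tau=|u|^2+b>0$ and $h\in\C$,
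\[
\log(|u+h|^2+b)-\log\tau\le2\re(\bar h\psi(u))+q(u,h)+C\phi(|h|/\sqrt\tau).
\]
\end{lemma}

\begin{proof}
Let $s=|h|/\sqrt\tau$ and $\xi=2\re(\bar h\psi(u))+s^2$, so that the left side is $\log(1+\xi)$. For $s\ge1$ use $\log(1+\xi)\le\xi$ and $|q|\le s^2$. For $s\le1$ use $\log(1+\xi)\le\xi-\xi^2/2+\xi^3/3$, together with $|\xi|\le3s$ and $q=s^2-2(\re(\bar h\psi(u)))^2$.
\end{proof}

The step size in the next statement is that of \cite[Theorem~5]{DFR}. Let $M$ be the matrix with rows $\sqrt{1+y_i/(8\varepsilon)}\,a_i^*$.

\begin{proposition}\label{prop:gd}
Let $\varepsilon>0$, let $A$ be injective and let $0<\mu<\|M\|^{-2}$. Then $\mathcal L_\varepsilon\le\mathcal L_\varepsilon(z_k)$ on the segment from $z_k$ to $z_{k+1}$. For Lebesgue-almost every $z_0$, the iteration \eqref{eq:flow} converges to a second-order stationary point.
\end{proposition}

\begin{proof}
After rescaling, \eqref{eq:flow} iterates the map $g(z)=z-m\mu\nabla F(z)$. Since $-q(u,h)\le(|u|^2-b)|h|^2/\tau^2\le|h|^2/(8b)$, we have $H_z(v)\le\|M\|^2\|v\|^2/m$. Hence
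\[
F(z-t\nabla F(z))\le F(z)-t\|\nabla F(z)\|^2\qquad\text{for }0\le t\le m\mu ,
\]
which proves the first claim. The iterates are bounded because $F$ is coercive. A bounded gradient sequence that satisfies this descent inequality for a real analytic function converges \cite{AMA}, and its limit is stationary. Finally, the real derivative of $g$ has the quadratic form $\|v\|^2-m\mu H_z(v)>0$, so it is invertible everywhere. For such a map, the initial points that converge to a fixed point at which the derivative has an eigenvalue of modulus greater than one form a null set \cite{Lee}.
\end{proof}

\section{The critical regularization parameter}\label{sec:crit}

\subsection{The model}

From now on we consider a sequence of problems \eqref{eq:model} with the following property.
\begin{itemize}
\item[(A)] The $a_i$ are independent $\mathcal{CN}(0,I_n)$ vectors, $x\neq0$ and $\varepsilon$ are deterministic, $n\to\infty$, $d/n\to\infty$, and $\kappa$ is bounded.
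\end{itemize}
We abbreviate
\[
\alpha=d/n,\qquad\ell=\log\alpha .
\]
``With high probability'' (w.h.p.) means with probability tending to one, and $o(1)$ in such a statement stands for a deterministic null sequence. The constants $c,C>0$ may change from line to line but do not depend on the position in the sequence. It suffices to argue along subsequences, so we assume that $\kappa$ converges.

We call the pairs $(y_i,p_i)$ the \emph{marks}. They are independent of the restriction of $A$ to $\hat x^\perp$. Let $\tilde T$ have density $te^{-t}$ on $(0,\infty)$ and, given $\tilde T$, let $\tilde Y-1\sim\mathrm{Poisson}(\kappa\tilde T)$. Then
\begin{equation}\label{eq:bias}
\E[y_i\,g(y_i,T_i)]=\kappa\,\E g(\tilde Y,\tilde T)\qquad\text{for all }g\ge0 .
\end{equation}
In particular, there is $c_0>0$ such that $\sigma_i=(1+y_i+T_i)\one_{y_i>0}$ satisfies
\begin{equation}\label{eq:mom}
\E[\one_{y_i>0}\,e^{c_0\sigma_i}]\le C\kappa .
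\end{equation}
So if the $g_i$ are i.i.d.\ and bounded in modulus by a power of $\sigma_i$, then $\frac1d\sum_ig_i$ has variance $O(1/d)$.

The singular value bounds for Gaussian matrices \cite[Chapter~4]{V} give, w.h.p.,
\begin{equation}\label{eq:sv}
\Bigl\|\frac1mA^*A-I\Bigr\|\le C\alpha^{-1/2},\qquad\|A_S\|^2\le C\Bigl(n+\sum_{i\in S}\sigma_i\Bigr).
\end{equation}
Here $S\subset\{i:y_i>0\}$ is any one set determined by the marks and $A_S$ consists of the corresponding rows. For $S=\{i:y_i>0\}$ the second bound is at most $Cd$. We also use Bernstein's inequality \cite[Theorem~2.10]{BLM}. If the $X_i$ are independent and $\sum_i\E|X_i|^k\le k!\,\nu\,\varsigma^{k-2}$ for all $k\ge2$, then
\[
\Bigl|\sum_i(X_i-\E X_i)\Bigr|\le C(\sqrt{\nu t}+\varsigma t)\qquad\text{with probability at least }1-4e^{-t}.
\]

\subsection{The function $J$}

For $\kappa\ge0$ and $\lambda\ge0$ define
\begin{equation}\label{eq:J}
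\Lambda(\lambda)=\int_1^\infty\E\,\frac{1-e^{-\lambda\tilde Y\tilde T/s^2}}{\tilde Y}\,ds,\qquad J(\kappa)=\max_{\lambda\ge0}\,\bigl(\Lambda(\lambda)-\lambda\bigr).
\end{equation}
The derivative $\Lambda'(\lambda)=\int_1^\infty\E[\tilde Ts^{-2}e^{-\lambda\tilde Y\tilde T/s^2}]\,ds$ decreases strictly from $2$ to $0$. Hence $J>0$, and the maximum is attained at the unique $\lambda_*$ with $\Lambda'(\lambda_*)=1$. All these quantities are continuous in $\kappa$. When choosing constants we evaluate them at the limit of $\kappa$.

For $\kappa=0$ we have $\tilde Y=1$, and integration gives
\[
\Lambda(\lambda)=\frac32\sqrt\lambda\,\arctan\sqrt\lambda+\frac\lambda{2(1+\lambda)},\qquad J(0)\approx0.438 .
\]
For general $\kappa$, the inequality $1-e^{-t}\ge t-t^2/2$ yields $1/J(\kappa)\le4(1+4\kappa)$. In rescaled units the critical shift \eqref{eq:crit} is
\[
b_*=\frac{\varepsilon_*}\kappa=\frac\ell{J\alpha},\qquad\text{so that}\qquad Jd\,b_*=n\ell .
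\]

\section{Convergence analysis above the critical parameter}\label{sec:above}

In this section we assume $b\to0$ and $b\ge(1+\eta)b_*$ for some fixed $\eta>0$. In particular, $b\ge1/\alpha$ eventually. We first locate the second-order stationary points coarsely.

\begin{lemma}\label{lem:loc}
W.h.p.\ every second-order stationary point $z$ of $F$ satisfies $D(z)\le1+o(1)$ and $\|z\|=1+o(1)$, and $\rho=|\ip{\hat x}{z}|/\|z\|$ satisfies $\rho(1-\rho^2)=o(1)$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:D}. Since $\E[y_i/T_i]=\kappa$, w.h.p.\ $\frac1d\sum_iy_i/T_i\le b^{-1/2}$. The Cauchy--Schwarz inequality then gives
\[
\frac1d\sum_i\frac{y_ib}{\tau_i}\le\bigl(bD(z)\bigr)^{1/2}\Bigl(\frac1d\sum_i\frac{y_i}{T_i}\Bigr)^{1/2}=o(1).
\]
So $\ip{z}{\nabla F(z)}=0$ reads $\frac1m\|Az\|^2=\frac1d\sum_iy_i-o(1)$, and $\|z\|=1+o(1)$.

Next let $\Gamma(z)=\frac1d\sum_iy_i\bar p_i\psi(u_i)$. We claim that w.h.p.\ $\Gamma-\E\Gamma=o(1)$ uniformly for $\frac12\le\|z\|\le2$. The terms with $\sigma_i>\ell^2$ contribute at most $\frac{\sqrt\alpha}d\sum_i\sigma_i^2\one_{\sigma_i>\ell^2}$, whose mean tends to zero by \eqref{eq:mom}. The other terms are bounded by $\ell^4\sqrt\alpha$ and have second moment at most $\kappa\ell^6\,\E|\psi(u_i)|^2\le C\kappa\ell^7$. Bernstein's inequality with $t=Cn\ell$ bounds the deviation of their contribution by $C\ell^5/\sqrt\alpha$ on an $\alpha^{-2}$-net. Since $\psi$ is $b^{-1}$-Lipschitz, \eqref{eq:sv} shows that this contribution is $C\alpha$-Lipschitz in $z$, and so is its mean. The claim follows.

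Choose the phase of $z$ such that $\ip{\hat x}{z}\ge0$, and write $u_i=\|z\|g$. Then $p_i=\rho g+\sqrt{1-\rho^2}\,\xi$ with independent standard complex Gaussians $g,\xi$, and $\E[T_i\bar p_i\mid g]=(\rho^3|g|^2+2\rho(1-\rho^2))\bar g$. Therefore
\[
\E\Gamma(z)=\E[T_i\bar p_i\psi(u_i)]=\frac{2\rho-\rho^3}{\|z\|}+o(1).
\]
The equation $\ip{\hat x}{\nabla F(z)}=0$ now gives $\rho=2\rho-\rho^3+o(1)$.
\end{proof}

The constant $J$ enters when we exclude the case $\rho\approx0$.

\begin{lemma}\label{lem:equator}
There is $\delta>0$ such that, for every null sequence $\omega_n$, w.h.p.\ $D(z)\ge1+\delta$ for all $z$ with $|\|z\|-1|\le\omega_n$ and $|\ip{\hat x}{z}|\le\omega_n$.
\end{lemma}

\begin{proof}
For a constant $K$ let $S(z)=\{i:0<\sigma_i\le K,\ |u_i|^2\le Kb\}$, and let $D_K(z)$ be the part of the sum $D(z)$ over $S(z)$. Fix $z$. Given a mark with $0<\sigma_i\le K$, the variable $u_i$ is Gaussian with mean $o(1)$ and variance $1+o(1)$. So $|u_i|^2$ has density $1+o(1)$ on $[0,Kb]$. Substituting $s=\tau_i/b$ and using \eqref{eq:bias}, we obtain
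\[
\E\exp\bigl(-\lambda_*y_iT_ib^2\tau_i^{-2}\one_{i\in S(z)}\bigr)=1-\kappa b\,(\Lambda_K+o(1)),
\]
where $\Lambda_K\to\Lambda(\lambda_*)$ as $K\to\infty$. For large $K$ and small $\delta$, Markov's inequality and $Jdb\ge(1+\eta)n\ell$ give
\[
\Prob\bigl(D_K(z)\le1+2\delta\bigr)\le e^{-db(\Lambda_K-\lambda_*(1+2\delta)-o(1))}\le e^{-(1+\eta/2)n\ell}.
\]
The region has a $(\sqrt b/\ell)$-net $\mathcal N$ with at most $(C\ell^2/b)^n\le e^{(1+o(1))n\ell}$ points. Hence w.h.p.\ $D_K>1+2\delta$ on $\mathcal N$.

It remains to pass from the net to the region. Let $v$ be a unit vector. On the event $i\in S(z)$, the variable $\ip{a_i}{v}$ is the sum of a bounded term, determined by $p_i$ and $u_i$, and an independent Gaussian. Thus $\E[\one_{i\in S(z)}e^{|\ip{a_i}{v}|}]\le C\kappa b$, and
\[
\Prob\Bigl(\sum_{i\in S(z)}|\ip{a_i}{v}|>C'db\Bigr)\le e^{(C-C')db}.
\]
For large $C'$ we may take a union bound over $z\in\mathcal N$ and over a $\frac12$-net of the unit sphere. So w.h.p.\ $\sum_{i\in S(z)}|\ip{a_i}{v}|\le2C'db\|v\|$ for all $z\in\mathcal N$ and all $v$. The function $u\mapsto b/(|u|^2+b)^2$ is $4b^{-3/2}$-Lipschitz. For $\|v\|\le\sqrt b/\ell$ we conclude that $D(z+v)\ge D_K(z)-8K^2C'/\ell\ge1+\delta$.
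\end{proof}

\begin{lemma}\label{lem:near}
For every null sequence $\omega_n$, w.h.p.\ every stationary point $z$ of $F$ with $\dist(z,\hat x)\le\omega_n$ satisfies $\dist(z,\hat x)^2\le(1+o(1))(\alpha^{-1}+b^2)$.
\end{lemma}

\begin{proof}
Choose the phase of $z$ such that $v=z-\hat x$ has norm $\dist(z,\hat x)$. Then $\ip{\hat x}{v}$ is real, and we may assume $\|v\|\ge1/\alpha$. With $h_i=\ip{a_i}{v}$ and $G_i=\re[\bar h_i(\psi(u_i)-\psi(p_i))]$, stationarity gives
\begin{equation}\label{eq:onept}
\frac1m\|Av\|^2=-\re\ip{v}{\nabla F(\hat x)}+\frac1d\sum_iy_iG_i .
\end{equation}
A direct computation and the bound $|\psi|\le1/(2\sqrt b)$ show that
\begin{equation}\label{eq:G}
G_i=\frac{b|h_i|^2-\re(u_ip_i\bar h_i^2)}{\tau_i(T_i+b)},\qquad
|G_i|\le\min\Bigl\{\frac{|h_i|^2}{\sqrt{\tau_i(T_i+b)}},\frac{|h_i|}{\sqrt b}\Bigr\}.
\end{equation}

Let $S$ be the set of $i$ with $y_i>0$ for which $T_i\le\alpha^{-2/3}$ or $\sigma_i>\ell^2$. By \eqref{eq:bias}, $\E[\sigma_i^2\one_{i\in S}]\le C\kappa\alpha^{-4/3}$. So w.h.p.\ $\sum_S\sigma_i^2\le n\alpha^{-1/4}$ and $\|A_S\|^2\le Cn$. The second bound in \eqref{eq:G} then gives $\frac1d\sum_Sy_i|G_i|\le C\alpha^{-5/8}\|v\|$ for all $v$.

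The remaining terms $X_i=y_iG_i\one_{i\notin S}$ satisfy $|X_i|\le\ell^2\alpha^{5/6}|h_i|^2$. Fix $v$. We have $\E[y_i^2\mid a_i]\le C\kappa T_i(1+T_i)$ and $\E\tau_i^{-2}\le C\alpha$. H\"older's inequality therefore yields, for $k\ge2$,
\[
\E|X_i|^k\le C\kappa(\ell^2\alpha^{5/6})^{k-2}\,\E\frac{(1+T_i)|h_i|^{2k}}{\tau_i}\le C\kappa\sqrt\alpha\,(\ell^2\alpha^{5/6})^{k-2}\,4^kk!\,\|v\|^{2k}.
\]
Bernstein's inequality with $t=Cn\ell$ shows that w.h.p.
\[
\frac1d\Bigl|\sum_i(X_i-\E X_i)\Bigr|\le C\bigl(\ell^{1/2}\alpha^{-1/4}+\ell^3\alpha^{-1/6}\bigr)\|v\|^2=o(\|v\|^2)
\]
on an $\alpha^{-3}$-net of the admissible $v$. Replacing $h_i$ by $h_i'$ changes $G_i$ by at most $|h_i-h_i'|(|h_i|+|h_i'|)/b$. By \eqref{eq:sv}, the bound $o(\|v\|^2)$ therefore extends to all admissible $v$.

For the mean, write $\E X_i=\kappa\,\E[\pi(T_i)T_iG_i]$, where $\pi(T_i)=\E[y_i\one_{i\notin S}\mid T_i]/(\kappa T_i)$ lies in $[0,1]$ and $\pi\to1$ pointwise. Take any sequence of admissible $v$ along which $\ip{\hat x}{v}/\|v\|$ has a limit $t$. By \eqref{eq:G}, $\pi(T_i)T_iG_i/\|v\|^2$ converges in law to $-\re(p^2\bar h^2)/|p|^2$, where $h=tp+\sqrt{1-t^2}\,\xi$ and $p,\xi$ are independent standard complex Gaussians. It is dominated by $|h_i|^2|p_i|/(\|v\|^2|u_i|)$, which is bounded in $L^{3/2}$. The limit has mean $-t^2\le0$. Hence $\E X_i\le\kappa\,o(\|v\|^2)$ uniformly, and \eqref{eq:onept} gives
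\[
(1-o(1))\|v\|\le\|\nabla F(\hat x)\|+o(\alpha^{-1/2}).
\]

Finally, $\nabla F(\hat x)=\frac1d\sum_ie_ia_i$ with $e_i=\kappa p_i-y_i\psi(p_i)$. Here $\E|e_i|^2\le\kappa+\kappa^2b$ and $\E|e_i|^4\le C\kappa\ell$, so w.h.p.\ $\sum_i|e_i|^2\le(1+o(1))d$. Given the marks, the component of the gradient in $\hat x^\perp$ is Gaussian, and w.h.p.\ its squared norm is at most $(1+o(1))/\alpha$. The component $\frac1d\sum_ie_i\bar p_i$ along $\hat x$ has mean $\E[T_ib/(T_i+b)]\le b$ and variance $O(1/d)=o(1/\alpha)$.
\end{proof}

\begin{theorem}\label{thm:above}
Assume (A), $\liminf\varepsilon/\varepsilon_*>1$ and $\varepsilon/\kappa\to0$. Then w.h.p.\ every second-order stationary point $z$ of $\mathcal L_\varepsilon$, and in particular every local minimizer, satisfies
\begin{equation}\label{eq:err}
\frac{\dist(z,x)^2}{\|x\|^2}\le(1+o(1))\Bigl(\frac nd+\frac{\varepsilon^2}{\kappa^2}\Bigr).
\end{equation}
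\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loc}, there is a null sequence $\omega_n$ such that every second-order stationary point of $F$ has $D(z)\le1+o(1)$ and lies either in the region of Lemma~\ref{lem:equator} or within distance $\omega_n$ of $\hat x$. Lemma~\ref{lem:equator} rules out the first case, and Lemma~\ref{lem:near} gives the bound in the second.
\end{proof}

Combining this with Proposition~\ref{prop:gd}, we obtain a recovery guarantee for the Poisson flow.

\begin{corollary}\label{cor:flow}
Under the assumptions of Theorem~\ref{thm:above}, the following holds w.h.p. For every $0<\mu<\|M\|^{-2}$ and almost every $z_0$, the iteration \eqref{eq:flow} converges to a point satisfying \eqref{eq:err}. If $\varepsilon=\gamma\varepsilon_*$ with fixed $\gamma>1$, the right side of \eqref{eq:err} is $(1+o(1))\,n/d$.
\end{corollary}

The expected Fisher information of \eqref{eq:model} is $2m$ in each of the $2(n-1)$ real directions orthogonal to $x$. The Cram\'er--Rao value of the relative squared error in these directions is therefore $(n-1)/d$. The iteration reaches it without spectral initialization, truncation or sample splitting.

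\section{Spurious minimizers below the critical parameter}\label{sec:below}

We now assume $b/b_*\to\gamma_0\in[0,1)$ and fix $0<\eta<1-\gamma_0$. The constants $\lambda>\lambda_*$, $\theta\in(0,1)$, $\delta>0$, $\zeta\in(0,1)$, $\beta>0$ and $K$ will be chosen in this order. We put $r=\zeta\sqrt{b_*}$. By \eqref{eq:sv}, it will be enough to study
\[
F_0(z)=\|z\|^2-\frac1d\sum_iy_i\log\tau_i .
\]
We look for points orthogonal to $\hat x$ that are surrounded by a barrier at distance $r$.

\subsection{A change of measure}

Let $\mathbb S$ be the unit sphere of $\hat x^\perp$. For $z\in\mathbb S$ let $B$ be the $m\times(n-2)$ matrix of the restriction of $A$ to $\{\hat x,z\}^\perp$. The marks, the vector $u=Az$ and the matrix $B$ are independent. We reweight $u$ so that small values become rare. With $t=|u|^2$, let
\[
f_i(u)=f_i(t)=\frac1{Z_i}\,\one_{t\ge\theta b_*\sigma_i}\exp\Bigl(-\frac{\lambda y_iT_ib^2}{(t+b)^2}\Bigr),
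\]
where $Z_i$ is determined by $\int_0^\infty f_ie^{-t}dt=1$. For $y_i=0$ this gives $f_i=1$. We have
\begin{equation}\label{eq:f}
\int_0^\infty(1-Z_if_i)\,dt\le Cb_*\sigma_i,\qquad1\le Z_i^{-1}\le e^{Cb_*\sigma_i}.
\end{equation}
The first bound follows from $\int_0^\infty\min(1,a/t^2)\,dt=2\sqrt a$. It implies $Z_i\ge1-Cb_*\sigma_i$. Moreover $Z_i\ge e^{-1-Cb_*\sigma_i}$, since $Z_if_i\ge e^{-1}$ for $t\ge Cb_*\sigma_i$. These two estimates give the second bound.

Call $i$ \emph{light} if $0<\sigma_i\le K$. Uniformly over light $i$, we have $f_i\le1+o(1)$ everywhere and $f_i\ge1-o(1)$ for $t\ge\ell b_*$. Hence
\begin{equation}\label{eq:psi2}
\int_0^\infty\frac t{(t+b)^2}\,f_i(t)e^{-t}dt=(1+o(1))\,\ell .
\end{equation}
For large $K$, w.h.p.\ the marks satisfy
\begin{equation}\label{eq:typ}
\sum_{i:\,y_i>0}e^{c_0\sigma_i/2}\le Cd,\qquad\sum_{i\text{ light}}y_i^2\ge d/2 .
\end{equation}

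We also reweight $B$ so that the gradient becomes small. Let $\chi_i=y_i\psi(u_i)\one_{i\text{ light}}$ and $\hat\chi=\chi/\|\chi\|$, and define
\[
w(z)=(1+\beta)^{n-2}e^{-\beta\|B^*\hat\chi\|^2},\qquad W(z)=w(z)\prod_if_i(u_i),
\]
with $w=1$ if $\chi=0$. Then $\E[W(z)\mid\text{marks}]=1$, so $W(z)$ is the density of a probability measure $\Q_z$. Under $\Q_z$ the marks keep their law, and the triples $(y_i,p_i,u_i)$ are i.i.d. The phase of $u_i$ is uniform and independent of its modulus and of the marks. Given the triples, $B$ is Gaussian, and the variance of its columns in the direction $\hat\chi$ is reduced to $1/(1+\beta)$.

Given a null sequence $\omega_n$, we call $z\in\mathbb S$ \emph{good} if
\begin{itemize}
\item[(a)] $\prod_if_i(u_i)\le e^{(\gamma_0+\eta)n\ell}$ and $\|\chi\|^2\ge d\ell/4$;
\item[(b)] $|F_0(z)-1+\E\log T_1|\le\omega_n$;
\item[(c)] $F_0(z+v)-F_0(z)\ge6\delta\|v\|^2-3\delta r^2$ whenever $\|v\|\le r$ and $\ip{z}{v}\in\R$.
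\end{itemize}
Both $W$ and this property are invariant under a change of the phase of $z$.

\begin{lemma}\label{lem:planted}
The constants and the sequence $\omega_n$ can be chosen such that $\Q_z(z\text{ is good})\to1$.
\end{lemma}

\begin{proof}
All probabilities refer to $\Q_z$ unless stated otherwise.

\emph{Step 1: Moments.} For $y_i>0$ we have $\tau_i\ge\theta b_*\sigma_i$, and \eqref{eq:f} gives $\E[\tau_i^{-1}\mid\text{marks}]\le e^{Cb_*\sigma_i}\ell$. Likewise, by \eqref{eq:mom}, $\E[\sigma_i^k\tau_i^{-j}]\le C\kappa b_*^{1-j}$ for fixed $k\ge1$ and $j>1$. Since $db_*\to\infty$, Chebyshev's inequality yields w.h.p.
\begin{equation}\label{eq:Qmom}
\max_i\frac{y_i}{\tau_i}\le\frac1{\theta b_*},\qquad\frac1d\sum_i\frac{\sigma_i^k}{\tau_i}\le C\ell,\qquad\frac1d\sum_i\frac{\sigma_i^k}{\tau_i^j}\le Cb_*^{1-j},
\end{equation}
with constants that do not depend on $\zeta,\beta,K$. In the same way, a sum $\frac1d\sum_i$ of i.i.d.\ terms bounded by $\sigma_i^k/\tau_i$ or by $\sigma_i^k/\sqrt{\tau_i}$ is w.h.p.\ within $o(1)$ of its mean. With \eqref{eq:psi2} and \eqref{eq:typ} this proves the second part of (a). The sum $\frac1d\sum_iy_i\log\tau_i$ has variance $O(1/d)$, and its mean tends to $\E\log T_1$ by dominated convergence. This proves (b).

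\emph{Step 2: The weight.} We have $\log\prod_if_i(u_i)=\sum_i\log Z_i^{-1}-\lambda db\,D(z)$. By \eqref{eq:f},
\[
\log Z_i^{-1}\le1-Z_i+Cb_*^2\sigma_i^2\le\theta b_*\sigma_i+b\int_1^\infty(1-e^{-\lambda y_iT_i/s^2})\,ds+Cb_*^2\sigma_i^2 .
\]
So w.h.p.\ $\frac1d\sum_i\log Z_i^{-1}\le b\Lambda(\lambda)+C_1\theta b_*+o(b_*)$, where $C_1$ does not depend on $\theta$ or $\lambda$. Next,
\[
b\,\E D(z)=\frac1\kappa\,\E\Bigl[y_iT_i\int_0^\infty\frac{b^2}{(t+b)^2}f_i(t)e^{-t}dt\Bigr]\ge b\Lambda'(\lambda)-C_1\theta b_*-o(b_*).
\]
Here we used $Z_i\le1$ and the substitution $s=1+t/b$, and that the excluded interval $t<\theta b_*\sigma_i$ contributes at most its length. By Step~1, w.h.p.
\[
\log\prod_if_i(u_i)\le db\,\bigl(\Lambda(\lambda)-\lambda\Lambda'(\lambda)\bigr)+C_1(1+\lambda)\theta\,db_*+o(db_*).
\]
At $\lambda=\lambda_*$ the first term equals $Jdb=(\gamma_0+o(1))n\ell$. We fix $\lambda>\lambda_*$ close enough to $\lambda_*$, and then $\theta$ small enough, that the first part of (a) holds w.h.p.

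\emph{Step 3: The quadratic term.} Let $D_0(z)=\frac1d\sum_iy_ib/\tau_i^2$. Both $D$ and $D_0$ vanish if $b=0$. Otherwise, the same substitution and \eqref{eq:f} give
\[
\E D(z)\le\Lambda'(\lambda)+o(1),\qquad\E D_0(z)\le\int_1^\infty s^{-2}\,\E e^{-\lambda\tilde Y\tilde T/s^2}ds+o(1).
\]
Both limits are smaller than one. We fix $\delta$ such that they are at most $1-8\delta$.

Write $v=v_1z+v_2\hat x+v_3$ with $v_1\in\R$ and $v_3\perp\hat x,z$. Then $h_i=\ip{a_i}{v}=v_1u_i+v_2p_i+(Bv_3)_i$. Let $\mathcal Q(v)=\frac1d\sum_iy_iq(u_i,h_i)$, and let $\bar{\mathcal Q}(v)$ be its mean over a \emph{standard} Gaussian $B$, with the triples held fixed. Expanding $q$, we find
\begin{align*}
\bar{\mathcal Q}(v)={}&\|v_3\|^2D_0(z)+|v_2|^2D(z)+\frac{v_1^2}d\sum_iy_i\frac{b|u_i|^2-|u_i|^4}{\tau_i^2}\\
&-\re\frac{v_2^2}d\sum_iy_i\frac{\bar u_i^2p_i^2}{\tau_i^2}+\re\frac{2v_1v_2}d\sum_iy_i\frac{(b-|u_i|^2)\bar u_ip_i}{\tau_i^2}.
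\end{align*}
The third term is at most $Cb\ell v_1^2$ by \eqref{eq:Qmom}. The last two sums have mean zero, since the phase of $u_i$ is uniform. By Step~1, w.h.p.\ $\bar{\mathcal Q}(v)\le(1-7\delta)\|v\|^2$ for all $v$.

Now fix triples satisfying \eqref{eq:Qmom} and a unit vector $v$, and let $B$ be standard Gaussian. The part of $d\,\mathcal Q(v)$ that is linear in $B$ is Gaussian with variance at most $C\sum_iy_i^2(|u_i|^2+T_i)/\tau_i^2\le Cd/b_*$. The quadratic part has independent terms bounded by $y_i|(Bv_3)_i|^2/\tau_i$, so Bernstein's inequality applies with $\nu=Cd/b_*$ and $\varsigma=C/b_*$. Taking $t=n\sqrt\ell$, we get $|\mathcal Q(v)-\bar{\mathcal Q}(v)|\le C\ell^{-1/4}$ with probability at least $1-Ce^{-n\sqrt\ell}$. This failure probability still tends to zero after multiplication by the size $9^{2n}$ of a $\frac14$-net and by the bound $(1+\beta)^n$ on the density $w$. Since $\mathcal Q-\bar{\mathcal Q}$ is a quadratic form, w.h.p.\ under $\Q_z$
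\begin{equation}\label{eq:quad}
\mathcal Q(v)\le(1-6\delta)\|v\|^2\qquad\text{for all }v\text{ with }\ip{z}{v}\in\R .
\end{equation}

\emph{Step 4: The remainder.} The function $\mathcal R(v)=\frac1d\sum_iy_i\phi(|h_i|/\sqrt{\tau_i})$ is convex. The ball of radius $r$ lies in the convex hull of $5^{2n}$ points of norm $2r$, so it suffices to bound $\mathcal R$ at these points. We use $\phi(s+s')\le4\phi(s)+4\phi(s')$ to separate $v_1u_i+v_2p_i$ from $(Bv_3)_i$. By $\phi(s)\le s^3$ and \eqref{eq:Qmom}, the first part is at most $Cr^3/\sqrt{b_*}$. So is the mean of the second part over a standard Gaussian $B$. Since $\phi(s)\le s^2$, the argument of Step~3 bounds the deviation of the second part by $Cr^2\ell^{-1/4}$. Thus w.h.p.
\[
\sup_{\|v\|\le r}\mathcal R(v)\le(C\zeta+o(1))\,r^2,
\]
where $C$ does not depend on $\zeta,\beta,K$. We fix $\zeta$ so small that this bound, multiplied by the constant of Lemma~\ref{lem:taylor}, is at most $\delta r^2$.

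\emph{Step 5: The gradient.} The component of $\nabla F_0(z)$ along $z$ is $1-\frac1d\sum_iy_i+\frac bd\sum_iy_i/\tau_i$, which is w.h.p.\ $o(\sqrt{b_*})$. The component along $\hat x$ has mean zero and variance $O(\ell/d)=o(b_*)$. The rest is $-\frac1dB^*(\chi+\chi^{\mathrm h})$, where $\chi^{\mathrm h}_i=y_i\psi(u_i)\one_{\sigma_i>K}$. By Step~1, w.h.p.\ $\|\chi\|^2\le Cd\ell$ with $C$ independent of $\beta$ and $K$. Once $\beta$ is given, we can choose $K$ such that w.h.p.\ $\|\chi^{\mathrm h}\|^2\le d\ell/(1+\beta)$. Since $\chi^{\mathrm h}\perp\chi$, the vector $B^*(\chi+\chi^{\mathrm h})$ has independent centered Gaussian entries of variance
\[
\frac{\|\chi\|^2}{1+\beta}+\|\chi^{\mathrm h}\|^2\le\frac{Cd\ell}{1+\beta}.
\]
As $n\ell/d=Jb_*$, w.h.p.\ $\|\nabla F_0(z)\|^2\le Cb_*/(1+\beta)+o(b_*)$. We fix $\beta$, and then $K$, such that $\|\nabla F_0(z)\|\le\delta r$.

Lemma~\ref{lem:taylor} and Steps 3--5 now give $F_0(z+v)-F_0(z)\ge-2\delta r^2+6\delta\|v\|^2-\delta r^2$, which is (c).
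\end{proof}

\subsection{Existence of good points}

We return to the original measure. With $dz$ the uniform distribution on $\mathbb S$, let
\[
N=\int_{\mathbb S}W(z)\,\one_{z\text{ good}}\,dz .
\]

\begin{lemma}\label{lem:second}
$N\to1$ in probability.
\end{lemma}

\begin{proof}
We have $\E[N\mid\text{marks}]\le1$, and $\E N\to1$ by Lemma~\ref{lem:planted}. So $\E[N\mid\text{marks}]\to1$ in probability. It remains to show that $\E[N^2\mid\text{marks}]\le1+o(1)$ under \eqref{eq:typ}. We fix such marks for the rest of the proof.

For $z,z'\in\mathbb S$ with $\ip{z}{z'}=\rho\ge0$, let $R(\rho)=\E[W(z)W(z')\one_{z,z'\text{ good}}]$. Then $\E N^2$ is the mean of $R(\rho)$ over a random $\rho$ with $\Prob(1-\rho^2\le s)=s^{n-2}$. We distinguish three ranges.

\emph{Range 1: $1-\rho^2\le\ell^3/\alpha$.} By (a), $R(\rho)\le(1+\beta)^ne^{(\gamma_0+\eta)n\ell}$. The range has probability $e^{-(1-o(1))n\ell}$, so its contribution tends to zero.

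For the other ranges let $u'=Az'$ and $\Pi(\rho)=\prod_i\E[f_i(u_i)f_i(u_i')]$. The Hille--Hardy formula for the Laguerre polynomials $L_k$ \cite[Theorem~5.1]{Sz} gives
\[
\E[f_i(u_i)f_i(u_i')]=1+\sum_{k\ge1}\rho^{2k}\Bigl(\int_0^\infty f_iL_ke^{-t}dt\Bigr)^2 .
\]
For $k\ge1$ we have $\int L_ke^{-t}dt=0$ and $|L_k(t)|\le e^{t/2}$ \cite[Section~7.21]{Sz}. By \eqref{eq:f}, each integral is therefore at most $Cb_*\sigma_ie^{Cb_*\sigma_i}$ in modulus. With \eqref{eq:typ} we obtain
\begin{equation}\label{eq:Pi}
\Pi(\rho)\le\exp\Bigl(\frac{Cdb_*^2\rho^2}{1-\rho^2}\Bigr)\le e^{Cn\rho^2/\ell}\qquad\text{for }1-\rho^2\ge\ell^3/\alpha .
\end{equation}

\emph{Range 2: $\ell^3/\alpha\le1-\rho^2\le s_0:=\frac12(1+\beta)^{-2}$.} Here $R(\rho)\le(1+\beta)^{2n}e^{Cn/\ell}$, and the range has probability at most $s_0^{n-2}$. Its contribution tends to zero.

\emph{Range 3: $1-\rho^2\ge s_0$.} Put
\[
\xi=\frac{u'-\rho u}{\sqrt{1-\rho^2}},\qquad\xi'=\frac{u-\rho u'}{\sqrt{1-\rho^2}},\qquad X=\ip{\xi}{\hat\chi},\qquad X'=\ip{\xi'}{\hat\chi'},
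\]
and $\Phi(X)=(1+\beta)e^{-\beta|X|^2}$. We split $\|B^*\hat\chi\|^2$ into $|X|^2$ and the contribution of the $n-3$ directions orthogonal to $\hat x,z,z'$, and do the same for $z'$. Given $u,u'$, each of these directions yields a pair of standard complex Gaussians with correlation $k=\ip{\hat\chi}{\hat\chi'}$. Hence
\[
\E[w(z)w(z')\mid u,u']=\Phi(X)\Phi(X')\Bigl(1-\frac{\beta^2|k|^2}{(1+\beta)^2}\Bigr)^{-(n-3)}\le\Phi(X)\Phi(X')e^{\beta n|k|^2}.
\]
Let $\varphi_\rho$ be the Gaussian density of $(u_i,u_i')$. Let $\E_\rho$ refer to the law under which these pairs are independent with densities proportional to $f_i(u_i)f_i(u_i')\varphi_\rho$. The normalizing factors are at least one, and they are $1+o(1)$ for light $i$. In this range, $\varphi_\rho$ and $|\varphi_\rho-\varphi_0|/\rho$ are bounded by $Ce^{-c(|u_i|^2+|u_i'|^2)}$. Moreover, $f_i\psi$ is odd and $|\psi(u)|\le1/|u|$. For light $i$ it follows that
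\[
|\E_\rho[\bar\chi_i\chi_i']|\le C\rho,\qquad\E_\rho|\chi_i\chi_i'|^2\le C\ell^2,\qquad|\chi_i\chi_i'|\le C/b_* .
\]
There are at most $Cd$ light indices. Define
\[
\Delta=\min\Bigl\{1,\frac{|\ip{\chi}{\chi'}-\E_\rho\ip{\chi}{\chi'}|}{d\ell}\Bigr\}.
\]
By Bernstein's inequality, $\Delta>t$ has probability at most $4e^{-c\min(dt^2,\,d\ell b_*t)}\le4e^{-cn\ell^2t^2}$ for $0\le t\le1$. Therefore $\E_\rho e^{Cn\Delta^2}=1+o(1)$ for every fixed $C$. If $z$ and $z'$ are good, then (a) implies $|k|\le C(\rho/\ell+\Delta)$. Together with \eqref{eq:Pi} and $\Phi\le1+\beta$, this gives
\[
R(\rho)\le e^{Cn\rho^2/\ell}\bigl(\E_\rho[\Phi(X)\Phi(X')]+o(1)\bigr).
\]
Since $\Prob(n\rho^2>t)\le e^{-t/2}$, the proof is complete once we show that $\E_\rho[\Phi(X)\Phi(X')]\to1$ whenever $n\rho^2$ is bounded.

For light $i$ let $U_i=\bar\xi_i\psi(u_i)$ and $U_i'=\bar\xi_i'\psi(u_i')$. Comparing $\varphi_\rho$ with $\varphi_0$ and using \eqref{eq:psi2}, we find
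\[
\E_\rho|U_i|^2=(1+o(1))\ell,\quad\E_\rho U_i^2=o(\ell),\quad\E_\rho|U_iU_i'|\le C,\quad\E_\rho|U_i|^4\le C/b_* ,
\]
and the same for $U_i'$. The means satisfy $|\E_\rho U_i|\le C\rho b_*$. To see this, write $Z_if_i(u_i')=1-(1-Z_if_i(u_i'))$. The constant contributes nothing, because under $\varphi_\rho$ the variable $\xi_i$ is centered and independent of $u_i$. In the other term, replacing $\varphi_\rho$ by $\varphi_0$ costs $O(\rho b_*)$ by \eqref{eq:f}. Under $\varphi_0$, the part of $\bar\xi_i$ proportional to $\bar u_i'$ vanishes by symmetry, and the part proportional to $\rho\bar u_i$ is $O(\rho b_*)$.

Let $s_n^2=\ell\sum_{i\text{ light}}y_i^2$, which is of order $d\ell$. Then $\|\chi\|/s_n$ and $\|\chi'\|/s_n$ tend to one in probability, by \eqref{eq:psi2} and Chebyshev's inequality. The mean of $s_n^{-1}\sum_{i\text{ light}}y_iU_i$ is $O(\sqrt d\,\rho b_*)=O(\ell/\sqrt\alpha)$, and the Lyapunov ratio is $O(1/(db_*\ell^2))$. By the central limit theorem, $(X,X')$ converges in law to a pair of independent standard complex Gaussians. The function $\Phi$ is bounded and continuous, and it has mean one under the standard complex Gaussian law.
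\end{proof}

\begin{theorem}\label{thm:below}
Assume (A) and $\varepsilon/\varepsilon_*\to\gamma_0\in[0,1)$, where $\varepsilon=0$ is allowed. Then w.h.p.\ $\mathcal L_\varepsilon$ has at least
\[
(d/n)^{(1-\gamma_0-o(1))\,n}
\]
local minimizers $z$, no two of which differ only by a global phase, such that
\[
\|z\|=(1+o(1))\|x\|,\qquad\frac{|\ip{x}{z}|}{\|x\|^2}\le\sqrt{\frac{n\log(d/n)}{J(\kappa)\,d}},\qquad\mathcal L_\varepsilon(z)=\mathcal L_\varepsilon(x)+(1+o(1))\,d .
\]
\end{theorem}

\begin{proof}
We work on the event that \eqref{eq:sv} holds and $N\ge\frac12$. Let $z$ be good. By \eqref{eq:sv}, the increments of $F$ and $F_0$ over the ball $\|v\|\le r$ differ by $O(r\alpha^{-1/2})=o(r^2)$. So (c) yields
\begin{equation}\label{eq:barrier}
F(z+v)\ge F(z)+2\delta r^2\qquad\text{for }\|v\|=r,\ \ip{z}{v}\in\R .
\end{equation}
The function $F$ is lower semicontinuous and finite at $z$. Its minimum over $\{z+v:\|v\|\le r,\ \ip{z}{v}\in\R\}$ is therefore attained at a point with $\|v\|<r$. Every nearby point of $\C^n$ can be moved into this set by a small change of phase, so we have found a local minimizer of $F$. Its norm is $1+o(1)$, and $|\ip{\hat x}{z+v}|\le r\le\sqrt{b_*}$. By (b) and (c), its value is $1-\E\log T_1+o(1)$. On the other hand, w.h.p.\ $F(\hat x)=1-\E[T_1\log T_1]+o(1)$. The difference is $1+o(1)$, since $\E[(T_1-1)\log T_1]=1$.

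It remains to count. By (a) and $N\ge\frac12$, the good points have measure at least $\frac12(1+\beta)^{-n}e^{-(\gamma_0+\eta)n\ell}$ in $\mathbb S$. The points $z'\in\mathbb S$ with $\dist(z',z)\le2r$ have measure at most $(4r^2)^{n-2}=e^{-(1-o(1))n\ell}$. Hence there are at least $e^{(1-\gamma_0-\eta-o(1))n\ell}$ good points at mutual distance greater than $2r$. Their minimizers are distinct up to phase. Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

The barrier also confines the iteration, so the threshold in Corollary~\ref{cor:flow} cannot be lowered.

\begin{corollary}\label{cor:trap}
Under the assumptions of Theorem~\ref{thm:below} and for $\varepsilon>0$, w.h.p.\ there is a nonempty open set of initializations from which, for every $0<\mu<\|M\|^{-2}$, all iterates of \eqref{eq:flow} satisfy $|\ip{x}{z_k}|=o(\|x\|\,\|z_k\|)$.
\end{corollary}

\begin{proof}
For a good $z$, consider the open set $\{z':\dist(z',z)<r,\ F(z')<F(z)+\delta r^2\}$. By Proposition~\ref{prop:gd}, the loss does not exceed its initial value along the polygon through the iterates. By \eqref{eq:barrier}, this polygon never reaches distance $r$ from $z$.
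\end{proof}

The spurious minimizers are not caused by the counting noise.

\begin{corollary}\label{cor:noiseless}
Let $x\neq0$ be deterministic, let the $a_i$ be independent $\mathcal{CN}(0,I_n)$ vectors, and let $y_i=|\ip{a_i}{x}|^2$. If $n\to\infty$ and $m/n\to\infty$, then w.h.p.\ $\mathcal L_0$ has at least $(m/n)^{(1-o(1))n}$ non-global local minimizers $z$, distinct up to phase, with $|\ip{x}{z}|=o(\|x\|\,\|z\|)$.
\end{corollary}

\begin{proof}
By scaling we may assume $\kappa=1$, so that $d=m$ and $y_i=T_i$. Put $b=\gamma_0=0$ and $b_*=\ell/\alpha$, so that $1$ takes the place of $J$. In this section, the law of $y_i$ was used only through $\E[y_i\mid a_i]=\kappa T_i$, through \eqref{eq:mom} and \eqref{eq:typ}, and in terms that vanish for $b=0$. The first three facts remain true, so the proof of Theorem~\ref{thm:below} applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:concl}

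For complex Gaussian measurements with bounded mean count and $n,d/n\to\infty$, we identified the shift at which the Poisson loss loses its spurious minimizers. Just above it, the Poisson flow of \cite{DFR} attains the Cram\'er--Rao error from almost every initialization. Below it, this guarantee fails. The resulting rule involves only the number of unknowns, the number of measurements and the dose. When most counts are zero, it asks for $\varepsilon$ somewhat larger than $2.28\,(n/m)\log(d/n)$.

Several questions remain. We have not bounded the number of iterations, and we have not shown that the minimizer near the object is unique. We also do not know the size of the trapped set in Corollary~\ref{cor:trap}, so a random or spectral initialization may well succeed with a smaller shift. Finally, the proofs use Gaussian vectors throughout. The necessary condition \eqref{eq:D} holds for every measurement system, which makes it a natural starting point for coded diffraction and ptychography.

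\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.
\bibitem{AP} D. Achlioptas, Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17 (2004), 947--973.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CHLW} J.-F. Cai, M. Huang, D. Li, Y. Wang. The global landscape of phase retrieval I: perturbed amplitude models. arXiv:2112.07993.
\bibitem{CLS} E. J. Cand\`es, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61 (2015), 1985--2007.
\bibitem{CC} Y. Chen, E. J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.} 70 (2017), 822--883.
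\bibitem{DFR} B. Diederichs, F. Filbir, P. R\"omer. Wirtinger gradient descent methods for low-dose Poisson phase retrieval. arXiv:2403.18527.
\bibitem{DKRS} S. Dirksen, F. Krahmer, P. R\"omer, P. Salanevich. Spectral method for low-dose Poisson and Bernoulli phase retrieval. arXiv:2502.13263.
\bibitem{HLN} G. Huang, S. Li, D. Needell. Stable phase retrieval: optimal rates in Poisson and heavy-tailed models. arXiv:2510.00551.
\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176 (2019), 311--337.
\bibitem{LLF} Z. Li, K. Lange, J. A. Fessler. Poisson phase retrieval in very low-count regimes. \emph{IEEE Trans. Comput. Imaging} 8 (2022), 838--850.
\bibitem{MBB} A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779.
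\bibitem{McRae} A. D. McRae. Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes. arXiv:2511.19045.
\bibitem{SQW} J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.} 18 (2018), 1131--1198.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{TG} P. Thibault, M. Guizar-Sicairos. Maximum-likelihood refinement for coherent diffractive imaging. \emph{New J. Phys.} 14 (2012), 063004.
\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WDJ} P. Wang, M. D\'iaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\end{thebibliography}

\end{document}
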